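# Short Proofs of Two Effects of the Tikhonov Term in Semilinear Parabolic Control

Claude

*Autonomous unpublished manuscript*

**Abstract** We give short proofs of two theorems in a paper by E. Casas on tracking problems with a positive Tikhonov parameter. The state equation is semilinear parabolic in dimension at most three, with a $C^2$ nonlinearity whose derivative is bounded below. The main theorem says that, at a stationary control, strict positivity of the second derivative on the critical cone implies quadratic growth in an $L^2$ ball. We deduce it from a Taylor formula in the $L^2$ norm, allowing infinite control bounds. The second theorem is the $L^2(0,T;H^1(\Omega))$ regularity of stationary controls under pointwise state constraints and finite control bounds. We prove it with one family of test functions, without approximating the multipliers, and we correct the accompanying estimate when zero is not an admissible control value.

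**Keywords** Optimal control · Semilinear parabolic equations · Second order optimality conditions · State constraints

## 1 Introduction

Let $\Omega\subset\mathbb R^n$, $1\le n\le 3$, be a bounded open set with Lipschitz boundary $\Gamma$. Let $0<T<\infty$, $Q=\Omega\times(0,T)$ and $\Sigma=\Gamma\times(0,T)$. We write $\|\cdot\|_p$ for the norm of $L^p(Q)$ and omit $dx\,dt$ in integrals. Following Casas [7], we study

$$
\text{(P)}\qquad \min_{u\in\mathbb K}\ J(u)=\frac12\|y_u-y_d\|_2^2+\frac\lambda2\|u\|_2^2 ,
$$

where $\lambda>0$, $\ -\infty\le\alpha<\beta\le+\infty$,

$$
\mathbb K=\{u\in U:\alpha\le u\le\beta\text{ a.e. in }Q\},\qquad U=L^{\hat p}(0,T;L^{\hat q}(\Omega)),
$$

and $\hat p,\hat q\in[2,\infty]$ satisfy $\frac1{\hat p}+\frac n{2\hat q}<1$. The state $y_u$ solves

$$
\partial_ty+Ay+a(x,t,y)=u\ \text{ in }Q,\qquad y=0\ \text{ on }\Sigma,\qquad y(0)=y_0\ \text{ in }\Omega. \tag{1}
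$$

The hypotheses are those of [7].

**Assumption 1** $Ay=-\sum_{i,j}\partial_{x_j}(a_{ij}\partial_{x_i}y)$, where $a_{ij}\in L^\infty(\Omega)$ and $\sum_{i,j}a_{ij}(x)\xi_i\xi_j\ge\Lambda|\xi|^2$ for some $\Lambda>0$, a.a. $x$ and all $\xi$.

**Assumption 2** $y_0\in L^\infty(\Omega)$ and $y_d,\ a(\cdot,\cdot,0)\in U$. The Carathéodory function $a$ is $C^2$ in $y$, and $a_y\ge C_a$ for a constant $C_a\le0$. On bounded intervals of $y$, the derivatives $a_y$ and $a_{yy}$ are bounded and $a_{yy}$ is uniformly continuous in $y$, all uniformly with respect to a.a. $(x,t)$.

We drop the arguments $(x,t)$ of $a$. As usual, $W(0,T)$ consists of the $y\in L^2(0,T;H_0^1(\Omega))$ with $\partial_ty\in L^2(0,T;H^{-1}(\Omega))$. For each $u\in U$, problem (1) has a unique solution in $W(0,T)\cap L^\infty(Q)$; see [6]. This fact, which is needed to define $J$, is the only result on (1) that we import.

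Given $\bar u\in\mathbb K$ with state $\bar y$, put

$$
b=a_y(\bar y)\in L^\infty(Q),\qquad L=\partial_t+A+b .
$$

For $v\in L^2(Q)$, let $z_v\in W(0,T)$ solve $Lz_v=v$, $z_v(0)=0$. We call $\bar u$ *stationary* if there is $\bar\varphi\in W(0,T)\cap L^\infty(Q)$ such that

$$
-\partial_t\bar\varphi+A^*\bar\varphi+b\bar\varphi=\bar y-y_d,\qquad\bar\varphi(T)=0, \tag{2}
$$

$$
\int_Q(\bar\varphi+\lambda\bar u)(u-\bar u)\ge0\qquad\forall u\in\mathbb K. \tag{3}
$$

These are the first order conditions (12)–(14) of [7]. They imply

$$
\bar u=\operatorname{Proj}_{[\alpha,\beta]}(-\bar\varphi/\lambda). \tag{4}
$$

Indeed, if $u$ is the right-hand side of (4), then the integrand in (3) is at most $-\lambda(u-\bar u)^2$, so $u=\bar u$.

Our first aim is a simpler proof of the sufficient second order condition [7, Theorem 8], which is called the main theorem there. We also simplify the proof of the regularity result [7, Theorem 6], which rests on the longest argument of that paper. The other results of [7] are not revisited.

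Sect. 2 contains the second order analysis. Sect. 3 treats the regularity theorem and shares with Sect. 2 only one linear estimate.

## 2 Second Order Analysis

In this section $\bar u$ is stationary, and we set

$$
d=\bar\varphi+\lambda\bar u\in L^2(Q),\qquad m=1-\bar\varphi\,a_{yy}(\bar y)\in L^\infty(Q),
$$

$$
J''(\bar u)v^2=\int_Q\big(mz_v^2+\lambda v^2\big),\qquad v\in L^2(Q). \tag{5}
$$

The term $\lambda v^2$ is missing from formula (10) of [7], but it is present in the proof of Theorem 8 there. Let

$$
S=\{v\in L^2(Q): v\ge0\text{ a.e. where }\bar u=\alpha,\ \ v\le0\text{ a.e. where }\bar u=\beta\}.
$$

The critical cone is $C_{\bar u}=\{v\in S: v=0\text{ a.e. where }d\ne0\}$.

**Theorem 1** *Let Assumptions 1 and 2 hold, with $\lambda>0$ and $-\infty\le\alpha<\beta\le+\infty$. Let $\bar u\in\mathbb K$ be stationary, and suppose that $J''(\bar u)v^2>0$ for all $v\in C_{\bar u}\setminus\{0\}$. Then there are $\varepsilon,\kappa>0$ such that*

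$$
J(u)\ge J(\bar u)+\frac\kappa2\|u-\bar u\|_2^2\qquad\text{for all }u\in\mathbb K\text{ with }\|u-\bar u\|_2\le\varepsilon. \tag{6}
$$

This result goes back to Casas and Tröltzsch [8]. The proof sketched in [7] takes a sequence of controls violating (6) and passes to the limit in $J''$ at intermediate controls. To complete it, one needs the $C^2$ regularity of $u\mapsto y_u$ and the convergence of the states, adjoint states and linearized states at those controls. See [9, Theorem 2.9] for a detailed estimate of this kind in a related problem.

That route relies on uniform convergence of the states. This follows from $L^2$ convergence of the controls if $n=1$ or both bounds are finite, but not in general. We know of no earlier proof that covers the remaining cases of Theorem 1.

The proof below needs none of these ingredients. We expand the cost with the adjoint state held fixed. This is a familiar device; see [1], and [14] for a recent elliptic result that allows infinite bounds. In [14], $L^2$ bounds on the control and the state give a uniform bound on the state. Here we have no such bound, and we control the set where the state increment is not small by the level set inequality (10).

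### 2.1 Linear Estimates

We use three standard facts; see [12, 13] for the linear theory.

- If $c\in L^\infty(Q)$, the problem $\partial_tz+Az+cz=f$, $z(0)=0$, has a unique solution in $W(0,T)$, which depends continuously on $f\in L^2(Q)$.
- The embedding $W(0,T)\subset L^2(Q)$ is compact.
- If $g$ is Lipschitz, $g(0)=0$ and $G(\sigma)=\int_0^\sigma g$, then every $z\in W(0,T)$ with $z(0)=0$ satisfies

$$
\int_0^t\langle\partial_tz,g(z)\rangle=\int_\Omega G(z(t)). \tag{7}
$$

The next lemma is elementary. Its last two estimates are of the type introduced by Brezis and Strauss [5].

**Lemma 1** *Let $c\in L^\infty(Q)$ with $c\ge C_a$, let $f\in L^2(Q)$, and let $z\in W(0,T)$ solve $\partial_tz+Az+cz=f$, $z(0)=0$. Then, with $C$ depending only on $\Omega,T,\Lambda,C_a$,*

$$
\|z\|_2+\|z\|_3\le C\|f\|_2, \tag{8}
$$

$$
\|z\|_1\le C\|f\|_1, \tag{9}
$$

$$
\int_{\{|z|>s\}}c\,|z|\le\int_{\{|z|>s\}}|f|\qquad\forall s\ge0. \tag{10}
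$$

*Proof* Testing with $z$ and using Gronwall's lemma bounds $z$ in $L^\infty(0,T;L^2(\Omega))\cap L^2(0,T;H_0^1(\Omega))$ by $C\|f\|_2$. Now (8) follows by integrating in time the inequality

$$
\int_\Omega|z|^3\le\|z\|_{L^2(\Omega)}\|z\|_{L^4(\Omega)}^2\le C\|z\|_{L^2(\Omega)}\|\nabla z\|^2_{L^2(\Omega)} .
$$

Next, test on $(0,t)$ with $g_k(z)$, where $g_k(\sigma)=\operatorname{sign}(\sigma)\min\{1,k(|\sigma|-s)^+\}$. The elliptic term is nonnegative because $g_k$ is nondecreasing. By (7) and dominated convergence as $k\to\infty$,

$$
\int_\Omega(|z(t)|-s)^++\int_0^t\!\!\int_{\{|z|>s\}}c\,|z|\le\int_0^t\!\!\int_{\{|z|>s\}}|f| .
$$

The choice $t=T$ gives (10). The choice $s=0$ and Gronwall's lemma give (9). □

### 2.2 A Taylor Formula in the $L^2$ Norm

**Lemma 2** *For $u\in U$, put $h=u-\bar u$ and $\rho=\|h\|_2$. Then, as $\rho\to0$,*

$$
J(u)=J(\bar u)+\int_Qd\,h+\frac12J''(\bar u)h^2+o(\rho^2). \tag{11}
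$$

*Proof* All constants below are independent of $u$. Define the bounded functions

$$
w=y_u-\bar y,\qquad c=\int_0^1a_y(\bar y+\theta w)\,d\theta\ge C_a,
$$

$$
r=a(y_u)-a(\bar y)-bw=(c-b)w,\qquad R=r-\tfrac12a_{yy}(\bar y)w^2 .
$$

Subtracting the state equations gives $\partial_tw+Aw+cw=h$ and $w(0)=0$. Hence $\|w\|_2+\|w\|_3\le C\rho$ by (8). The same equation reads $Lw=h-r$, so testing (2) with $w$ yields $\int_Q(\bar y-y_d)w=\int_Q\bar\varphi(h-r)$. Expanding the two squares in $J$, we obtain the identity

$$
J(u)-J(\bar u)=\int_Qd\,h+\frac12\int_Q\big(mw^2+\lambda h^2\big)-\int_Q\bar\varphi R. \tag{12}
$$

Since $\bar\varphi$ and $m$ are bounded, it suffices to prove that $\|R\|_1=o(\rho^2)$ and $\|z_h-w\|_2=o(\rho)$.

*Estimate of $R$.* Let $\eta>0$. By Taylor's formula and Assumption 2, there is $s\in(0,1]$, independent of $u$, such that $|R|\le\eta w^2$ outside $E=\{|w|>s\}$. On $E$, the inequality $|c|\le c-2C_a$ gives

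$$
|R|\le c|w|+C(|w|+w^2)\le c|w|+Cs^{-2}|w|^3 .
$$

By (10) and the inequalities of Cauchy–Schwarz and Chebyshev,

$$
\int_Ec|w|\le\int_E|h|\le\rho\,|E|^{1/2}\le\rho\,s^{-3/2}\|w\|_3^{3/2}.
$$

Thus $\|R\|_1\le C(\eta\rho^2+s^{-3/2}\rho^{5/2}+s^{-2}\rho^3)$, with $C$ independent of $\eta$ and $s$. As $\eta$ is arbitrary, $\|R\|_1=o(\rho^2)$.

*Estimate of $z_h-w$.* We now know that $\|r\|_1=O(\rho^2)$. Since $L(z_h-w)=r$, estimate (9) gives $\|z_h-w\|_1=O(\rho^2)$. Also $\|z_h\|_3+\|w\|_3=O(\rho)$ by (8). Therefore

$$
\|z_h-w\|_2^2\le\|z_h-w\|_1^{1/2}\,\|z_h-w\|_3^{3/2}=O(\rho^{5/2}).\qquad\square
$$

### 2.3 Proof of Theorem 1

It remains to minimize one function on a compact set. The argument is that of the Finsler–Debreu lemma [10]. It uses the fact that (5) is a compact perturbation of $\lambda\|v\|_2^2$, as does the theory of Legendre forms [3].

*Proof* The set $B=\{v\in S:\|v\|_2\le1\}$ is weakly sequentially compact in $L^2(Q)$. The functions

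$$
\ell(v)=\int_Qd\,v,\qquad q(v)=\lambda+\int_Qmz_v^2
$$

are weakly sequentially continuous, because $v\mapsto z_v$ is compact in $L^2(Q)$.

By (4), $\bar u=\alpha$ where $d>0$ and $\bar u=\beta$ where $d<0$. So $dv\ge0$ a.e. for every $v\in B$, and $\ell\ge0$ on $B$. If $v\in B$ and $\ell(v)=0$, then $v\in C_{\bar u}$ and

$$
q(v)=J''(\bar u)v^2+\lambda\big(1-\|v\|_2^2\big)>0 .
$$

Here the first summand is positive if $v\ne0$, and the second is positive if $v=0$. Consequently

$$
\delta=\min_B\,\max\{\ell,q\}>0,\qquad N=\max_B|q|<\infty .
$$

Let $u\in\mathbb K$ with $0<\rho=\|u-\bar u\|_2\le2\delta/(\delta+N)$. Then $v=(u-\bar u)/\rho$ is a unit vector in $B$, and (11) becomes

$$
J(u)-J(\bar u)=\frac{\rho^2}2\Big(\frac2\rho\,\ell(v)+q(v)+o(1)\Big).
$$

Either $q(v)\ge\delta$ or $\ell(v)\ge\delta$, and in both cases $\frac2\rho\ell(v)+q(v)\ge\delta$. This proves (6) with $\kappa=\delta/2$ and $\varepsilon$ small enough. □

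## 3 Regularity of Optimal Controls Under State Constraints

Now let $\alpha$ and $\beta$ be finite, and add pointwise bounds on the state to (P). In the optimality system [7, (28)–(31)], inequality (3) is unchanged. The adjoint equation acquires two finite Borel measures, $\bar\mu_Q$ on $Q$ and $\bar\mu_\Omega$ on $\Omega$, and is understood by transposition: $\bar\varphi\in L^1(Q)$ and

$$
\int_Q\bar\varphi\,Lz=\int_Q(\bar y-y_d)z+\int_Qz\,d\bar\mu_Q+\int_\Omega z(T)\,d\bar\mu_\Omega\qquad\forall z\in Z. \tag{13}
$$

Here $Z=\{z\in W(0,T):\partial_tz+Az\in L^\infty(Q),\ z(0)=0\}$, which is contained in $C(\bar Q)$ by [12, Chap. III]. The first term on the right belongs to the adjoint equation [7, (29)], although it is left out of [7, (32)]. The proof of (4) remains valid, since the controls are bounded. We put

$$
M=\max\{|\alpha|,|\beta|\},\qquad \|\bar\mu\|=|\bar\mu_Q|(Q)+|\bar\mu_\Omega|(\Omega),\qquad u_0=\operatorname{Proj}_{[\alpha,\beta]}(0).
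$$

The proof in [7] is of Boccardo–Gallouët type [2]. It approximates the measures, proves a truncation estimate for each approximate adjoint state, and invokes a convergence theorem for equations with measure data.

We work instead with (13) itself, taking as test function the resolvent of $L$ applied to a truncation of $\bar\varphi$. This idea comes from the regularity theory of variational inequalities of Brezis and Stampacchia [4]. The closest precedent that we know is Klimsiak's truncation estimate for stationary equations with a self-adjoint Dirichlet operator [11, Theorem 3.3].

**Theorem 2** *Let Assumptions 1 and 2 hold, with $\lambda>0$ and $-\infty<\alpha<\beta<+\infty$. If $\bar u\in\mathbb K$ and $\bar\varphi\in L^1(Q)$ satisfy (3) and (13), then $\bar u\in L^2(0,T;H^1(\Omega))$ and*

$$
\|\bar u-u_0\|_{L^2(0,T;H^1(\Omega))}\le C\Big(\|\bar y-y_d\|_2+\sqrt{M\|\bar\mu\|}\Big), \tag{14}
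$$

*where $C$ depends only on $\Omega,T,\Lambda,C_a,\lambda$.*

*Proof* Let $\psi=\operatorname{Proj}_{[-M,M]}(-\bar\varphi/\lambda)$ and $\gamma=-2C_a\ge0$. For $\varepsilon>0$, let $\psi_\varepsilon\in W(0,T)$ solve

$$
\varepsilon(L+\gamma)\psi_\varepsilon+\psi_\varepsilon=\psi,\qquad\psi_\varepsilon(0)=0 .
$$

We apply (10) with $c=b+\gamma+1/\varepsilon\ge1/\varepsilon$ and $s=M$. It gives $\int_Q(|\psi_\varepsilon|-M)^+\le0$, that is, $|\psi_\varepsilon|\le M$. Hence

$$
f=(L+\gamma)\psi_\varepsilon=(\psi-\psi_\varepsilon)/\varepsilon
$$

is bounded, and $z=e^{\gamma t}\psi_\varepsilon$ belongs to $Z$, with $Lz=e^{\gamma t}f$.

Since $\psi_\varepsilon$ takes values in $[-M,M]$, the defining property of the projection gives $(-\bar\varphi/\lambda-\psi)f\ge0$. In other words,

$$
\lambda\big(\psi_\varepsilon f+\varepsilon f^2\big)=\lambda\psi f\le-\bar\varphi f\qquad\text{a.e. in }Q. \tag{15}
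$$

Integration by parts and the inequality $b+\gamma/2\ge0$ show that

$$
\int_Qe^{\gamma t}\psi_\varepsilon f\ge\frac{e^{\gamma T}}2\|\psi_\varepsilon(T)\|_{L^2(\Omega)}^2+\int_Qe^{\gamma t}\Big[\Lambda|\nabla\psi_\varepsilon|^2+\Big(b+\frac\gamma2\Big)\psi_\varepsilon^2\Big]\ge\Lambda\|\nabla\psi_\varepsilon\|_2^2 .
$$

Multiply (15) by $e^{\gamma t}$, integrate, and use (13):

$$
\lambda\Lambda\|\nabla\psi_\varepsilon\|_2^2+\frac\lambda\varepsilon\|\psi-\psi_\varepsilon\|_2^2\le-\int_Q\bar\varphi\,Lz\le e^{\gamma T}\big(\|\bar y-y_d\|_2\|\psi_\varepsilon\|_2+M\|\bar\mu\|\big).
$$

By the inequalities of Poincaré and Young, the left-hand side is at most $C(\|\bar y-y_d\|_2^2+M\|\bar\mu\|)$. So $\psi_\varepsilon\to\psi$ in $L^2(Q)$ as $\varepsilon\to0$, while $\psi_\varepsilon$ stays bounded in $L^2(0,T;H_0^1(\Omega))$. Therefore $\psi$ lies in this space, and its norm is bounded by the right-hand side of (14).

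Finally, (4) gives $\bar u=\operatorname{Proj}_{[\alpha,\beta]}(\psi)$. Thus $\bar u\in L^2(0,T;H^1(\Omega))$, with $|\bar u-u_0|\le|\psi|$ and $|\nabla\bar u|\le|\nabla\psi|$. This proves (14). □

If $\alpha\le0\le\beta$, then $u_0=0$ and (14) is estimate (42) of [7]. The constant obtained there also involves the fixed time $T$, through the factor $e^{-2C_aT}$.

If $0\notin[\alpha,\beta]$, estimate (42) of [7] is false as printed, so the shift by $u_0$ is needed. For instance, take $\alpha>0$, $\bar u\equiv\alpha$, $y_d=\bar y$ and inactive state constraints. The optimality system holds with $\bar\varphi=0$ and zero measures. The right-hand side of (14) then vanishes, but $\bar u$ does not.
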